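\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Time-Critical Adversarial Influence Blocking Maximization\\ in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Time-Critical Adversarial Influence Blocking Maximization} (TC-AIBM) asks for $k$ positive seeds that save as many nodes as possible from a negative cascade before a deadline $\tau$.
Shi et al.\ state a $(1-1/e-\varepsilon)(1-\psi)$ guarantee for it, with sample sizes that grow with the inverses of the optimum and of the infection probabilities.
The hybrid sampler of Tong and Du attains $1-1/e-\varepsilon$, but its time bound is never below $mn$ on a graph with $n$ nodes and $m$ edges, and it also depends on $k$ and on the optimum.
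We give \textit{Guided Bidirectional Sampling} (GBS), which attains $1-1/e-\varepsilon$ with high probability in time $(m+n)^{1+o(1)}$ for every fixed $\varepsilon$ and every deadline $\tau=n^{o(1)}$.
This holds for all budgets, negative seed sets and edge probabilities, and under all three tie-breaking rules.
The constant $1-1/e$ is the threshold of NP-hardness, and the time is optimal up to the subpolynomial factor.
For unrestricted deadlines we obtain time $\widetilde O(n(m+n)\varepsilon^{-3})$, again independent of the budget and of the optimum.
\end{abstract}

\section{Introduction}

In \textit{Influence Maximization} (IM)~\cite{kkt}, one chooses $k$ seeds that start a large cascade.
In \textit{Adversarial Influence Blocking Maximization} (AIBM)~\cite{budak,he}, the seeds start a positive cascade that races against a known negative one, and their value is the expected number of nodes they save.
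Shi et al.~\cite{shi} study the version with a deadline, TC-AIBM.
They prove submodularity under three tie-breaking rules, and they propose \textit{Bidirectional Influence Sampling} (BIS) with a stated guarantee of $(1-1/e-\varepsilon)(1-\psi)$.

For IM, reverse sampling~\cite{borgs} gives the ratio $1-1/e-\varepsilon$ in time $\widetilde O_\varepsilon(k(m+n))$.
Seddighin~\cite{seddighin} and Zhang~\cite{zhang} recently removed the factor $k$.
The bounds known for blocking are much weaker.
Tong et al.~\cite{rbr} obtain time $\widetilde O_\varepsilon(km)$ for the number of nodes that end up non-negative.
That objective also counts nodes that were never at risk, so it gives no ratio for the number saved.
Simpson et al.~\cite{rps} approximate the number saved in a related model, in time $\widetilde O_\varepsilon(k(m+n))$ multiplied by a network-dependent factor.
The closest result is the hybrid sampler of Tong and Du~\cite{hmp}, stated without a deadline.
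It attains $1-1/e-\varepsilon$ in expected time
\[
O\!\left(\frac{mn\,k\log n\,(1+\OPT_1)}{\varepsilon^2\,\OPT_L}\right),
\]
where $\OPT_1$ is the best value of one seed and $\OPT_L$ is an estimated lower bound on the optimum $\OPT$.
Since $\OPT\le k\,\OPT_1$, this expression is always $\Omega(mn)$, and it is unbounded as $\OPT\to0$.

The obstacle is specific to blocking.
In IM, an expensive reverse search shows that many nodes are valuable, so its cost can be charged to $\OPT$.
In blocking, this is true only of searches that reach a negative seed.
Such searches may be rare, and the others may be just as expensive.

We overcome this obstacle by estimating, during a reverse search, its conditional probability of reaching a negative seed.
A search is cloned when the estimate rises and is discarded at random when it falls.
The contributions are the following.

$\bullet$ We prove that TC-AIBM has a $(1-1/e-\varepsilon)$-approximation with worst-case time
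\[
O\big((m+n)\varepsilon^{-3}\big)\cdot\min\Big\{e^{O(\sqrt{\log N\,\log(\tau\log N)})},\ n\log^4N\Big\}
\]
and failure probability $1/N$, where $N=(m+n)/\varepsilon$ (Theorem~\ref{thm:main}).
For fixed $\varepsilon$ and $\tau=n^{o(1)}$ this is $(m+n)^{1+o(1)}$.
To our knowledge, no such bound was known on general instances, even for $k=1$ and constant deadlines.

$\bullet$ We construct a \textit{forward guide} (Theorem~\ref{thm:guide}).
It estimates the probability that the negative seeds reach a given set by a given time while avoiding another given set.
For short deadlines it handles polynomially small probabilities using only subpolynomially many live-edge graphs, by stitching together walks from different graphs.

Several ingredients come from earlier work.
Charging reverse searches to the objective and capping their total work are due to Borgs et al.~\cite{borgs}.
Reserving $O(\varepsilon k)$ cost-weighted random seeds to remove the factor $k$ is due to Zhang~\cite{zhang}, following the sentinel sets of Guo et al.~\cite{hist}.
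Sampling with the help of crude estimates and cloning promising trajectories are classical~\cite{sj,av}, and importance sampling has been used for misinformation mitigation in~\cite{shl}.
Feng, Fu and Guo~\cite{ffg} restart saved explorations to estimate two-terminal reliability, without a deadline, in time $\widetilde O(mn\varepsilon^{-2})$.
We also count pivotal edges as in percolation theory~\cite{russo}, and we repair a search tree locally in the spirit of~\cite{es}.

\section{Preliminaries}

This section fixes the diffusion model and the optimization problem, both taken from~\cite{shi}.

\subsection{Time-Critical Diffusion Model}

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and probabilities $p_e\in(0,1]$.
A \textit{live-edge graph} $\omega$ contains each edge $e$ independently with probability $p_e$.
We write $d(X,Y)$ for the least number of edges on a path of $\omega$ from $X$ to $Y$, and $\Gamma_\omega(X,s)=\{y:d(X,y)\le s\}$.

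\begin{definition}[Competitive cascade with a deadline]
Let $S$ and $A$ be disjoint sets of negative and positive seeds.
At time $0$ each seed is active and holds its own message.
At time $t=1,\dots,\tau$, an inactive node that has live in-neighbours activated at time $t-1$ becomes active and adopts one of their messages permanently.
It prefers positive messages under Positive Dominance (PD) and negative messages under Negative Dominance (ND).
Under Fixed Dominance (FD) it prefers the message whose seed has the highest priority $\gamma$, where the priorities are given and distinct.
\end{definition}

\subsection{Time-Critical AIBM}

\begin{definition}[TC-AIBM]
Let $U=V\setminus S$, and let $\sigma_\tau(S,A)$ be the expected number of negative nodes at time $\tau$.
The task is to maximize
\[
f(A)=\sigma^-_\tau(A)=\sigma_\tau(S,\varnothing)-\sigma_\tau(S,A)
\]
over $A\subseteq U$ with $|A|\le k$. The maximum is denoted by $\OPT$.
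\end{definition}

We may assume that $1\le k\le|U|$, that $1\le\tau\le n$, and that no edge enters $S$.
Arithmetic, rounding, logarithms, exponentials and uniform random draws have unit cost.
Throughout, $0<\varepsilon\le1/2$ and $N\ge(m+n)/\varepsilon$.
By increasing $N$, we may assume that it exceeds a large absolute constant.
We put
\[
\eta=\varepsilon/10,\qquad r=\lfloor\eta k\rfloor,\qquad\text{so that}\quad \eta k<r+1\le k .
\]
For node weights $c$ we write $c(X)=\sum_{x\in X}c(x)$.

\section{Theoretical Analysis}

We begin with the known coverage form of the objective~\cite{rbr,hmp,shi}.
Fix $\omega$ and $v\in U$, and let $T=d(S,v)$.
If $T>\tau$, put $R(v)=\varnothing$.
Otherwise the \textit{rescue set} $R(v)$ consists of all nodes $u$ with $d(u,v)<T$, together with those $u\in U$ with $d(u,v)=T$ that win the tie.
Such a node always wins under PD and never wins under ND.
Under FD it wins if $\gamma(u)>\gamma(s)$ for every $s\in S$ with $d(s,v)=T$.

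\begin{lemma}\label{lem:rescue}
Under each of the three rules, $f(A)=\sum_{v\in U}\Pr[R(v)\cap A\ne\varnothing]$.
\end{lemma}

This identity explains why we do not build on the estimator of BIS.
As specified in~\cite{shi}, BIS keeps only reverse samples that reach $S$, and then weights each by the infection probability $H(v)=\Pr[d(S,v)\le\tau]$ of its root.
Its normalized score therefore converges to $\sum_vH(v)\Pr[R(v)\cap A\ne\varnothing]$, which has an extra factor $H(v)$.
For example, let $S=\{s\}$, $k=1$ and $\tau=2$.
Let $s$ point to $x$ with probability $1$ and to $y$ with probability $1/(2\sqrt w)$, and let $y$ point to $w-1$ leaves with probability $1$.
The limiting scores of $x$ and $y$ are $1$ and $1/4$, whereas $f(\{x\})=1$ and $f(\{y\})=\sqrt w/2$.
All guarantees below concern $f$ itself.

\begin{lemma}\label{lem:norm}
After linear-time preprocessing, it suffices to achieve the ratio $1-1/e-\varepsilon/2$ on instances with $\OPT\ge N^{-5}$ and $p_e\ge N^{-10}$ for all $e$.
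\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.
From now on the instance is as in Lemma~\ref{lem:norm}. Put
\[
\ell=\lceil10\log_2N\rceil,\qquad D=\tau\ell .
\]
Let $G'$ be obtained by replacing each edge $e$ with a path of $\ell$ edges, each of probability $p_e^{1/\ell}\ge1/2$.
Declaring $e$ live when its whole path is live gives the correct law on $G$.
Under this coupling, distances between original nodes are multiplied by $\ell$.

For a graph $\mathcal G$ with independent live edges, write $q_{\mathcal G}(X,F,t)=\Pr[d(X,F)\le t]$.
The purpose of the subdivision is that one search step can at most double this probability.

\begin{lemma}[Bounded jumps]\label{lem:jump}
Suppose all edges of $\mathcal G$ have probability at least $1/2$.
Let $X_0=X,X_1,\dots$ be the breadth-first layers from $X$ in a live-edge graph, stopped when a layer meets $F$ or after $t$ steps.
Let $Q_i=\Pr[d(X,F)\le t\mid X_0,\dots,X_i]$ and $X_{<i}=X_0\cup\dots\cup X_{i-1}$.
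Then $(Q_i)$ is a martingale ending in $\{0,1\}$, and
\[
Q_i=q_{\mathcal G-X_{<i}}(X_i,F,t-i),\qquad Q_{i+1}\le2Q_i .
\]
\end{lemma}

\begin{proof}
The first claim follows from the definition of $Q_i$.
The event that $X_0,\dots,X_i$ take given values depends only on edges with tails in $X_{<i}$.
Since $F$ misses $X_{<i}$, a shortest path from $X$ to $F$ is in $X_i$ after $i$ steps and avoids $X_{<i}$ afterwards.
Conversely, every path from $X_i$ can be preceded by $i$ live edges from $X$.
This proves the formula.

Now fix a possible value $Y$ of $X_{i+1}$.
The corresponding value of $Q_{i+1}$ is the probability that some $y\in Y$ reaches $F$ within $t-i-1$ steps in $\mathcal G-X_{<i+1}$.
On this event, choose $y$ as a function of the edges of that graph.
There is an edge of $\mathcal G$ from $X_i$ to $y$, and it is independently live with probability at least $1/2$.
The formula then gives $Q_i\ge Q_{i+1}/2$.
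\end{proof}

The next lemma bounds what a cascade gains by switching to a fresh live-edge graph.

\begin{lemma}[Switching]\label{lem:switch}
For $0\le s\le t$,
\[
\E_\omega\big[q_{\mathcal G}(\Gamma_\omega(X,s),F,t-s)\big]\le(t+1)\,q_{\mathcal G}(X,F,t).
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial.
Otherwise, a breadth-first search determines $Y=\Gamma_\omega(X,s)$ by revealing the edges with tails in $\Gamma_\omega(X,s-1)$.
Let $\omega'$ be an independent copy of $\omega$.
Let $\tilde\omega$ agree with $\omega'$ on the revealed edges and with $\omega$ elsewhere.
Given the search, $\tilde\omega$ is a fresh live-edge graph.
So the left side is the probability that $\tilde\omega$ has a path of length at most $t-s$ from $Y$ to $F$.

A shortest such path has only its first node in $Y$, so all its edges after the first are live in $\omega$.
Let $\mathcal E$ be the event $d(X,F)\le t$.
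It follows that either $\omega\in\mathcal E$, or some edge $e$ that is live in $\omega'$ is \textit{pivotal}, meaning that $\omega+e\in\mathcal E$ and $\omega-e\notin\mathcal E$.
Whether $e$ is pivotal does not depend on its own state.
Hence the second alternative has probability at most
\[
\sum_ep_e\Pr[e\text{ is pivotal}]=\E\big[\#\{e: e\text{ is pivotal and live in }\omega\}\big]\le t\Pr[\mathcal E].
\]
The last step holds because a live pivotal edge exists only on $\mathcal E$, and it lies on every path witnessing $\mathcal E$.
\end{proof}

\section{Methodology}

GBS has three phases.
The first builds the forward guide.
The second uses the guide to sample rescue sets at a given rate $M>0$.
The third chooses the rate and selects seeds by greedy coverage.

\subsection{Guided Bidirectional Sampling (GBS)}

The parameters are
\begin{gather*}
L=\Big\lceil\sqrt{\log N/\log D}\,\Big\rceil,\qquad \beta=N^{8/L},\qquad K=\lceil20\log_2N\rceil,\\
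b=\lceil2\beta K\rceil,\qquad \kappa=\big\lceil2\beta\,(3K(D+1)^2)^L\big\rceil .
\end{gather*}
We write $\Lambda$ for an explicit bound of the form $e^{O(\sqrt{\log N\log D})}$, which may change from line to line.
Since $K=O(D)$ and $\log D=O(\log N)$, each of $D,L,\beta,K,b,\kappa$ is at most $\Lambda$.

\subsubsection*{Forward Guide}

A \textit{query} is a triple $(B,F,t)$, where $B$ and $F$ are node sets of $G'$, the set $B$ is disjoint from $S\cup F$, and $0\le t\le D$.
Its \textit{value} is $q=q_{G'-B}(S,F,t)$.

Draw independent live-edge graphs $\omega_{i,a}$ of $G'$ for $1\le i\le L$ and $1\le a\le b$.
A \textit{$j$-piece walk} is a concatenation of $j$ possibly empty walks, the $i$-th of which lies in one of $\omega_{i,1},\dots,\omega_{i,b}$.
Let $J$ be the least $j\in\{1,\dots,L\}$ for which $G'-B$ has a $j$-piece walk of length at most $t$ from $S$ to $F$.
If there is none, let $J=\infty$.
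The guide consists of $K$ independent copies of this construction, and its answer is
\[
h=\beta^{\,1-\max(J_1,\dots,J_K)}\in\{0\}\cup[N^{-8},1].
\]
We call the answer \textit{accurate} if $h\le\kappa q$ and, in the case $q\ge N^{-8}$, also $h\ge q$.
An accurate answer thus satisfies
\begin{equation}\label{eq:acc}
h>0\ \Rightarrow\ q\le h\le\kappa q,\qquad\qquad h=0\ \Rightarrow\ q<N^{-8}.
\end{equation}

Theorem~\ref{thm:guide} below assigns a cost $c'(y)$ to each node $y$ of $G'$.
For $u\in U$, let $c(u)$ be the sum of $c'$ over $u$ and the subdivision nodes of all edges entering $u$.

\subsubsection*{Guided Reverse Sampling}

Consider a reverse breadth-first search in a live-edge graph of $G'$ from a root $v\in U$.
Its \textit{state} at depth $i$ is the sequence of layers $\xi=(F_0,\dots,F_i)$, where $F_0=\{v\}$.
The state is \textit{successful} if $F_i$ meets $S$.
It is \textit{final} if it is successful or $i=D$, and the search then stops.
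We use the following notation.
\begin{itemize}
\item $P(\xi)$ is the probability that the search from the root of $\xi$ passes through $\xi$.
\item $q(\xi)$ is the conditional probability of eventual success. By Lemma~\ref{lem:jump} in the reversed graph, it is the value of the query $(F_{<i},F_i,D-i)$.
\item $h(\xi)$ is the answer to that query if $\xi$ is not final. For final states, $h(\xi)=q(\xi)\in\{0,1\}$, which is accurate.
\item $R(\xi)$ is the rescue set $R(v)$ if $\xi$ is successful; the layers determine this set. For other states, $R(\xi)=U\cap(F_0\cup\dots\cup F_i)$.
\end{itemize}
The set $R(\xi)$ only grows during a search.

\medskip
\noindent\textbf{Procedure} \textsc{Sample}$(M)$.
\begin{enumerate}
\item Build the guide. Form $A_0$ from $r$ independent draws from $U$, with probabilities proportional to $c$. Call a state $\xi$ \textit{covered} if $R(\xi)$ meets $A_0$.
\item For each uncovered state $\xi$ of depth $0$ with $h(\xi)>0$, make $\lceil Mh(\xi)\rceil$ independent trials. Each creates a particle at $\xi$ with probability $Mh(\xi)/\lceil Mh(\xi)\rceil$.
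\item Each particle at a non-final state $\xi$ makes $2\kappa$ independent trials. A trial draws the next layer with fresh edge coins, obtaining a state $\xi'$. If $\xi'$ is uncovered, the trial creates a particle at $\xi'$ with probability $\min\{1,\,h(\xi')/(2\kappa h(\xi))\}$.
\item Return $A_0$ and the list of the sets $R(\xi)$, one for each particle at a successful state.
\end{enumerate}

The ratios of $h$ telescope along a search, and $h=1$ at a successful state.
For this reason the crude factor $\kappa$ affects the running time but not the approximation ratio.

\subsubsection*{Positive Seeds Selection}

A \textit{sampler} is any procedure that, given $M$, returns a set $A_0\subseteq U$ with $|A_0|\le r$ and a list of subsets of $U$.
Let $Z(A)$ be the number of listed sets that meet $A$.
The output is \textit{faithful} if
\[
\big|Z(A)/M-\big(f(A\cup A_0)-f(A_0)\big)\big|\le2\eta\,\OPT\qquad\text{for all }A\subseteq U,\ |A|\le k.
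\]
We say that a sampler has \textit{work} $W\ge m+n$ if there is a power of two $M^*\in[N^{-1},N^{10}]$, which need not be known, such that:
\begin{enumerate}
\item[(a)] for every $M\in[M^*,N^{10}]$, the output is faithful with probability at least $1-N^{-2}$;
\item[(b)] for $M=M^*$, the sampler finishes within $W$ steps with probability at least $1/2$.
\end{enumerate}

Given such a sampler and $W$, run it $\lceil2\log_2N\rceil$ times for each power of two $M\in[N^{-1},N^{10}]$, and abort each run after $W$ steps.
Take a completed run with the largest $M$, or return $\varnothing$ if there is none.
Perform $k-r$ greedy steps on its coverage function $Z$ to obtain $A_1$, and return $A_0\cup A_1$.

\begin{lemma}\label{lem:select}
This selection takes time $O(W\log^2N)$.
With probability at least $1-1/N$, it returns a set of value at least $(1-1/e-\varepsilon/2)\OPT$.
\end{lemma}

\begin{proof}
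Greedy coverage with bucket queues is linear in $n$ plus the total size of the list, which gives the time bound.
For the analysis, let aborted runs continue to completion.
Except with probability $O(N^{-2}\log^2N)\le1/N$, all runs with $M\ge M^*$ are faithful and some run with $M=M^*$ finishes in time.
The chosen run is then faithful.

Let $A^*$ be optimal.
Each greedy step gains at least a $1/k$ fraction of the remaining gap to $Z(A^*)$~\cite{nwf}.
Hence $Z(A_1)\ge(1-e^{-(k-r)/k})Z(A^*)\ge\alpha Z(A^*)$, where $\alpha=1-1/e-\eta$.
Faithfulness for $A_1$ and $A^*$, together with monotonicity of $f$, gives
\[
f(A_0\cup A_1)-f(A_0)\ge\alpha\big(\OPT-f(A_0)\big)-4\eta\,\OPT .
\]
Therefore $f(A_0\cup A_1)\ge(1-1/e-5\eta)\OPT$.
\end{proof}

\subsection{Sampling Numbers and Running Time}

We now state the bounds for the two sampling phases, followed by a bound for long deadlines.

\begin{theorem}[Forward bound]\label{thm:guide}
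For each fixed query, the answer of the guide is accurate with probability at least $1-N^{-19}$.
The guide can be built in time $\Lambda\cdot(m+n)$, together with costs $c'(y)\ge1+\deg_{G'}(y)$ of total at most $\Lambda\cdot(m+n)$, so that every query $(B,F,t)$ takes time $O(c'(B))+\Lambda\cdot(1+|F|)$.
\end{theorem}

\begin{theorem}[Reverse bound]\label{thm:reverse}
\textsc{Sample} has work $\Lambda\cdot(m+n)\varepsilon^{-3}$.
One can take for $M^*$ the least power of two that is at least $80(D+1)k\ln N/(\eta^2\OPT)$.
\end{theorem}

\begin{theorem}[Long deadlines]\label{thm:long}
For every $\tau$ there is a sampler with work $O(n(m+n)\varepsilon^{-3}\log^2N)$.
\end{theorem}

The proofs are in Appendices~\ref{app:guide}--\ref{app:long}.
Together they give the main result.

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\varepsilon\le1/2$ and $N\ge(m+n)/\varepsilon$.
There is a randomized algorithm that, on every TC-AIBM instance under PD, ND or FD, returns $A\subseteq V\setminus S$ with $|A|\le k$ such that
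\[
\Pr\big[\sigma^-_\tau(A)\ge(1-1/e-\varepsilon)\OPT\big]\ge1-1/N .
\]
Its running time is always at most
\[
O\big((m+n)\varepsilon^{-3}\big)\cdot\min\Big\{e^{O(\sqrt{\log N\,\log(\tau\log N)})},\ n\log^4N\Big\}.
\]
In particular, for fixed $\varepsilon$, $N=n^{O(1)}$ and $\tau=n^{o(1)}$, the time is $(m+n)^{1+o(1)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:norm}.
Then apply Lemma~\ref{lem:select} to whichever of the samplers in Theorems~\ref{thm:reverse} and~\ref{thm:long} has the smaller work bound.
Finally, $\log D=O(\log(\tau\log N))$.
\end{proof}

Standard constructions show that, for short deadlines, neither the ratio nor the exponent of $m+n$ can be improved.
For the ratio, take an instance of Maximum $k$-Coverage.
Create a node for each set and $w$ copies of each element, and join each set to all copies of its elements.
Join a single negative seed to every copy by a private path of length two.
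With all probabilities equal to $1$ and $\tau=2$, the value $f(A)$ is within $2k$ of $w$ times the coverage of the set nodes in $A$.
For large $w$, the NP-hardness of beating $1-1/e$ by a constant for Maximum $k$-Coverage~\cite{feige} therefore carries over.
For the time, let $k=1$, join every node of $S$ to every node of $U$, and give one random edge probability $1$ and all others negligible probability.
A constant ratio requires finding the head of that edge, which takes $\Omega(m)$ probes.

\section{Conclusion}

TC-AIBM can be approximated within $1-1/e-\varepsilon$ in almost linear time for every subpolynomial deadline, with no assumption on the budget, the negative seeds or the probabilities.
The result is asymptotic: the overhead $\Lambda$ is large at practical sizes, and we report no experiments.
For deadlines close to $n$ we obtain only $\widetilde O_\varepsilon(n(m+n))$.
Whether almost linear time is possible for all deadlines remains open.

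\appendix
\section{Appendix}

\subsection{Rescue Sets and Normalization}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:rescue}]
Fix $\omega$ and rank the seeds: positive seeds first under PD, negative seeds first under ND, and by $\gamma$ under FD.
A node at distance $t\le\tau$ from $S\cup A$ is activated at time $t$.
For $t\ge1$, its nearest seeds are the union of the nearest seeds of its live in-neighbours activated at time $t-1$.
By induction on $t$, it adopts the message of its best-ranked nearest seed.

Thus a node $v\in U$ with $d(S,v)>\tau$ is never negative.
A node $v\in U$ with $d(S,v)\le\tau$ is negative when $A=\varnothing$, and it remains negative exactly when $A$ misses $R(v)$.
Summing over $v$ and taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
If no edge leaves $S$, then $f\equiv0$.
Otherwise let $p^*$ be the largest probability of an edge leaving $S$.
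Seeding the head of that edge shows that $\OPT\ge p^*$.

Multiply the probabilities of all edges leaving $S$ by $\rho=\max\{1,N^{-5}/p^*\}$, and call the new objective $f_1$.
Suppose $\rho>1$.
Let $g_e(A)\in[0,n]$ be the expected number of saved nodes given that $e$ is the only live edge leaving $S$.
It does not depend on $\rho$.
Nothing is saved when no edge leaving $S$ is live, so a union bound over pairs of such edges gives
\[
\Big|f(A)-\sum_ep_eg_e(A)\Big|\le n(mp^*)^2,\qquad
\Big|f_1(A)-\rho\sum_ep_eg_e(A)\Big|\le n(m\rho p^*)^2 .
\]
Hence $|f(A)-f_1(A)/\rho|\le2N^{-2}p^*$. This is also true when $\rho=1$.

Next delete all edges of probability below $N^{-10}$, and call the new objective $f_2$.
Then $|f_1-f_2|\le nmN^{-10}\le N^{-3}\rho p^*$.
An edge of probability $\rho p^*\ge N^{-5}$ still leaves $S$, so the new optimum is at least $N^{-5}$.
Finally $|f-f_2/\rho|\le3N^{-2}\OPT$ on all sets, so the ratio drops by at most $6N^{-2}\le\varepsilon/2$.
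\end{proof}

\subsection{Forward Guide}\label{app:guide}

\begin{proof}[Proof of Theorem~\ref{thm:guide}]
Fix a query $(B,F,t)$ of value $q$, and let $\mathcal G=G'-B$.
The restrictions of the graphs $\omega_{i,a}$ to $\mathcal G$ are independent live-edge graphs of $\mathcal G$.
Steps 1 and 2 take place in $\mathcal G$.

\medskip\noindent\textit{1. The answer is not too large.}
Fix $j$, indices $a_1,\dots,a_j$, and nonnegative integers with $t_1+\dots+t_j=t$.
Put $Y_0=S$ and $Y_i=\Gamma_{\omega_{i,a_i}}(Y_{i-1},t_i)$.
Applying Lemma~\ref{lem:switch} $j$ times gives
\[
\Pr[Y_j\cap F\ne\varnothing]=\E\big[q_{\mathcal G}(Y_j,F,0)\big]\le(D+1)^jq .
\]
If $J\le j$, then $Y_j$ meets $F$ for one of at most $b^j(D+1)^j$ such choices.
Since $b\le3K\beta$,
\begin{equation}\label{eq:upper}
\Pr[J\le j]\le\big(3K\beta(D+1)^2\big)^jq .
\end{equation}
Let $j\in\{1,\dots,L\}$ be largest with $\beta^{1-j}>\kappa q$.
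If there is no such $j$, then $h\le\kappa q$ always.
Otherwise $h>\kappa q$ requires $J\le j$ in all $K$ copies.
The right side of~\eqref{eq:upper} is at most $\beta(3K(D+1)^2)^j/\kappa\le1/2$, so $\Pr[h>\kappa q]\le2^{-K}$.

\medskip\noindent\textit{2. The answer is not too small.}
Suppose $q\ge N^{-8}=\beta^{-L}$, and let $j\ge1$ be least with $q\ge\beta^{-j}$.
Then $j\le L$ and $q\le\beta^{1-j}$.
It suffices to show that $J\le j$ in every copy.

In one copy, we maintain the following invariant before stage $i=1,\dots,j$.
There are a set $X$ and a time $t'\le t$, determined by the earlier stages, such that each node of $X$ ends an $(i-1)$-piece walk from $S$ of length at most $t-t'$, and
\[
q_{\mathcal G}(X,F,t')\ge\beta^{\,i-1-j}.
\]
Initially $(X,t')=(S,t)$.
In stage $i$, run the search of Lemma~\ref{lem:jump} for $(X,F,t')$ in each of $\omega_{i,1},\dots,\omega_{i,b}$.

If $i=j$, each search reaches $F$ with probability at least $1/\beta$, and this gives $J\le j$.
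If $i<j$, put $\vartheta=\beta^{i-j}<1$ and stop a search at the first step $s$ with $Q_s\ge\vartheta$.
If $Q_0\ge\vartheta$, it stops at once.
Otherwise the stopped value is below $2\vartheta$ by Lemma~\ref{lem:jump}, and a search that is never stopped ends with value $0$.
By optional stopping, the threshold is reached with probability at least $Q_0/(2\vartheta)\ge1/(2\beta)$.
In that case $(X_s,t'-s)$ satisfies the next invariant, because $q_{\mathcal G}(X_s,F,t'-s)\ge Q_s$.

Given the earlier stages, the $b$ searches are independent.
So a stage fails with probability at most $e^{-b/(2\beta)}\le e^{-K}$.
In total, the answer is inaccurate with probability at most $2^{-K}+KLe^{-K}\le N^{-19}$.

\medskip\noindent\textit{3. Construction.}
For each copy, build an acyclic graph with vertices $(x,s,i,a)$, where $x$ is a node of $G'$, $0\le s\le D$, $1\le i\le L$ and $1\le a\le b$.
We say that this vertex lies \textit{over} $x$.
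The arcs are
\[
(x,s,i,a)\to(y,s+1,i,a)\ \text{ for }(x,y)\in\omega_{i,a},\qquad
(x,s,i,a)\to(x,s,i+1,a')\ \text{ for all }a' .
\]
The sources are the vertices $(x,0,1,a)$ with $x\in S$.
Then $J$ is the least $i$ for which some $(x,s,i,a)$ with $x\in F$ and $s\le t$ is reachable from the sources after the vertices over $B$ are deleted.
The graph has size at most $\Lambda\cdot(m+n)$, and its paths have at most $D+L$ vertices.

Compute a search forest, rooted at the sources, that spans all reachable vertices.
Let $w(z)$ be the sum of $1+\deg(z')$ over the subtree of $z$, where $\deg$ counts entering and leaving arcs of the acyclic graph.
Put $w(z)=0$ if $z$ is unreachable.
Define
\[
c'(y)=1+\deg_{G'}(y)+\sum_{\text{copies}}\ \sum_{z\text{ over }y}\big(1+w(z)\big).
\]
Each vertex lies in at most $D+L$ subtrees, so $\sum_yc'(y)\le\Lambda\cdot(m+n)$.
All of this is computed within the stated time.

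\medskip\noindent\textit{4. Queries.}
Mark the subtrees of all forest vertices over $B$.
The sources are unmarked because $B\cap S=\varnothing$.
Every unmarked forest vertex is still reachable along its tree path.
A surviving path to a marked vertex has a last unmarked vertex, and that vertex is in the forest.
So search among the marked vertices not over $B$, starting from those that have an unmarked in-neighbour in the forest.
This finds exactly the marked vertices that remain reachable.
Marking, searching and clearing the marks take time $O(c'(B))$ over all copies.
Inspecting the vertices over $F$ takes time $\Lambda\cdot(1+|F|)$.
\end{proof}

\subsection{Guided Reverse Sampling}\label{app:reverse}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Since $N^{-5}\le\OPT\le n$, we have $N^{-1}\le M^*=O(N^9\log^2N)$, and so $M^*\le N^{10}$.
Fix $M\in[M^*,N^{10}]$.

\medskip\noindent\textit{1. Inaccurate states.}
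Let $\Delta$ be the sum of $P(\xi)$ over all states, with any root, whose answer is inaccurate.
The sum of $P$ over all states is at most $n(D+1)\le N^3$.
By Theorem~\ref{thm:guide} and Markov's inequality, $\Delta\le N^{-13}$ except with probability $N^{-3}$.
Fix a guide with this property.

A particle at $\xi$ creates, in expectation, at most
\begin{equation}\label{eq:ratio}
\frac{P(\xi')}{P(\xi)}\cdot\frac{h(\xi')}{h(\xi)}
\end{equation}
particles at a successor $\xi'$.
By induction, the expected number of particles at any state $\xi$ is at most $MP(\xi)h(\xi)\le MP(\xi)$.
So a particle is created at an inaccurate state with probability at most $M\Delta\le N^{-3}$.

Define the \textit{clean process} by suppressing all such particles.
It can be coupled with \textsc{Sample} so that the two agree except with probability $N^{-3}$.
We analyse the clean process from now on.
If $\xi$ and its successor $\xi'$ are accurate and $h(\xi)>0$, then~\eqref{eq:acc} and Lemma~\ref{lem:jump} give
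\[
h(\xi')\le\kappa q(\xi')\le2\kappa q(\xi)\le2\kappa h(\xi).
\]
Hence the minimum in line 3 of \textsc{Sample} does not truncate, and~\eqref{eq:ratio} is the exact expectation when $\xi'$ is uncovered.

\medskip\noindent\textit{2. The mean.}
Fix $A_0$ and a set $A$ with $|A|\le k$.
By Lemma~\ref{lem:rescue}, $f(A\cup A_0)-f(A_0)$ is the sum of $P(\xi)$ over the successful uncovered states with $R(\xi)\cap A\ne\varnothing$.
This sum is at most $f(A)\le\OPT$.

Every prefix of such a state is uncovered.
If all its prefixes are accurate and have $h>0$, it holds exactly $MP(\xi)$ particles in expectation.
Otherwise it holds none.
Group the states of the second kind by their first offending prefix.
Inaccurate prefixes account for total probability at most $\Delta$.
An accurate prefix with $h=0$ has $q<N^{-8}$, so these account for at most $N^{-8}$ per root.
Therefore
\begin{equation}\label{eq:bias}
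0\le f(A\cup A_0)-f(A_0)-\E[Z(A)]/M\le\Delta+nN^{-8}\le\eta\,\OPT .
\end{equation}

\medskip\noindent\textit{3. Concentration.}
For a particle at $\xi$, let $Z_\xi$ be the contribution of the particle and its descendants to $Z(A)$.
By~\eqref{eq:ratio} and~\eqref{eq:acc},
\[
\mu_\xi:=\E[Z_\xi]\le q(\xi)/h(\xi)\le1 .
\]
Let $|\lambda|\le1/(4(D+1))$, and put $\lambda_0=\lambda$ and $\lambda_{j+1}=e^{\lambda_j}-1$.
We have $0\le e^x-1-x\le x^2$ for $|x|\le1$.
Induction therefore gives $\lambda\le\lambda_j\le\lambda+4j\lambda^2$ and $|\lambda_j|\le2|\lambda|$ for all $j\le D+1$.

We claim that a particle at depth $D-j$ satisfies $\E[e^{\lambda Z_\xi}]\le e^{\lambda_j\mu_\xi}$.
At a final state, $Z_\xi$ is deterministic and the claim follows from $\lambda\le\lambda_j$.
Now take a non-final state at depth $D-j-1$, and suppose that one trial creates a particle at $\xi'$ with probability $\pi(\xi')$.
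By convexity, $e^{x\mu}-1\le\mu(e^x-1)$ for $\mu\in[0,1]$ and all real $x$.
So this trial contributes to $\E[e^{\lambda Z_\xi}]$ a factor of at most
\[
1+\sum_{\xi'}\pi(\xi')\big(e^{\lambda_j\mu_{\xi'}}-1\big)\le\exp\Big(\lambda_{j+1}\sum_{\xi'}\pi(\xi')\mu_{\xi'}\Big).
\]
Multiplying over the independent trials proves the claim.

The same computation for the trials in line 2 gives $\E[e^{\lambda Z(A)}]\le\exp(\lambda_{D+1}\E[Z(A)])$.
Since $\E[Z(A)]\le M\,\OPT$,
\[
\E\big[e^{\lambda(Z(A)-\E Z(A))}\big]\le\exp\big(4(D+1)\lambda^2M\,\OPT\big).
\]
Markov's inequality with $\lambda=\pm\eta/(8(D+1))$ yields
\[
\Pr\big[|Z(A)-\E Z(A)|>\eta M\,\OPT\big]\le2\exp\Big(-\frac{\eta^2M\,\OPT}{16(D+1)}\Big)\le2N^{-5k}.
\]
There are at most $N^k$ feasible sets $A$.
Together with~\eqref{eq:bias} and Step 1, the output of \textsc{Sample} is faithful except with probability $2N^{-4}+2N^{-3}\le N^{-2}$.
This proves (a).

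\medskip\noindent\textit{4. Running time.}
Consider a particle at a non-final state $\xi=(F_0,\dots,F_i)$, and let $B=F_0\cup\dots\cup F_i$.
A subdivision node belongs to $B$ only if the head of its original edge does.
Hence $c'(B)\le c(R(\xi))$.
A trial scans the edges entering $F_i$, finds a layer of size at most $c'(B)$, and asks at most one query, with deleted set $B$.
By Theorem~\ref{thm:guide}, all trials of the particle take time at most $\Lambda\,c(R(\xi))$.
This includes writing the new states and rescue sets.

In the clean process, the expected number of particles at $\xi$ is at most $\kappa MP(\xi)q(\xi)$, and it is $0$ if $\xi$ is covered.
We now average over $A_0$, as in~\cite{zhang}.
Put $C=c(U)\le\Lambda\cdot(m+n)$ and $x=c(R(\xi))/C$.
Let $A'$ be formed from $r+1$ independent draws with probabilities proportional to $c$.
The probability that exactly one draw lies in $R(\xi)$ is $(r+1)x(1-x)^r$, so
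\[
c(R(\xi))\Pr[\xi\text{ is uncovered}]=Cx(1-x)^r\le\frac{C}{r+1}\Pr[A'\cap R(\xi)\ne\varnothing].
\]
If a search passes through $\xi$ and later succeeds, its rescue set contains $R(\xi)$.
Since $|A'|\le k$, Lemma~\ref{lem:rescue} gives, for each outcome of $A'$ and each depth $i<D$,
\[
\sum_{\substack{\xi\text{ non-final of depth }i\\ R(\xi)\cap A'\ne\varnothing}}P(\xi)q(\xi)\le f(A')\le\OPT .
\]
The expected time spent on particles is therefore at most
\[
\Lambda\,\kappa M\cdot\frac{C}{r+1}\cdot D\cdot\OPT .
\]
For $M=M^*$ this is at most $\Lambda\cdot(m+n)\varepsilon^{-3}$, because $r+1>\eta k$.

Line 1 and the queries at depth $0$ take time $\Lambda\cdot(m+n)$.
The number of trials in line 2 exceeds the expected number of particles they create by at most $n+M\Delta$, so these trials fit in the same bound.
Let $W$ be four times the resulting bound on the expected time.
By Markov's inequality and Step 1, \textsc{Sample}$(M^*)$ finishes within $W$ steps with probability at least $3/4-2N^{-3}\ge1/2$.
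This proves (b).
\end{proof}

\subsection{Long Deadlines}\label{app:long}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We use a thinned version of the hybrid sampler~\cite{hmp} on $G$.
Let $w(u)=1+\deg_G(u)$, counting both entering and leaving edges.
Let $A_0$ consist of $r$ nodes of $U$ with the largest weights.
Make $\theta=\lceil Mn\rceil$ independent trials, each with its own live-edge graph $\omega$.

In a trial, find the set $I$ of nodes of $U\setminus A_0$ within distance $\tau$ of $S$ in $\omega-A_0$.
With probability $|I|M/\theta\le1$, choose a uniform $v\in I$.
In that case reveal the rest of $\omega$, compute $R(v)$ in time $O(m+n)$, and list it if it misses $A_0$.

\medskip\noindent\textit{1. Accuracy.}
Suppose $R(v)$ is nonempty and misses $A_0$.
All nodes after the first on a shortest path from $S$ to $v$ belong to $R(v)$, so $v\in I$.
Each node of $I$ is chosen with probability $M/\theta$.
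Thus $Z(A)$ is a sum of independent indicators with mean $M(f(A\cup A_0)-f(A_0))\le M\,\OPT$.
By the Chernoff bound, it deviates from its mean by more than $\eta M\,\OPT$ with probability at most $2\exp(-\eta^2M\,\OPT/3)$.

Let $M^*$ be the least power of two that is at least $15k\ln N/(\eta^2\OPT)$.
Then $1/n\le M^*\le N^{10}$, and a union bound over feasible sets proves (a).

\medskip\noindent\textit{2. Running time.}
Recall that $H(u)=\Pr[d(S,u)\le\tau]$.
Every set $A\subseteq U$ of at most $k$ nodes satisfies $\sum_{u\in A}H(u)\le f(A)\le\OPT$.
Split $U\setminus A_0$, in order of decreasing weight, into groups of $k$ nodes and at most one smaller group.
The largest weight in the first group is at most $w(U)/(r+1)$.
The largest weight in each later group is at most the average weight of the preceding group.
Hence
\begin{equation}\label{eq:groups}
\sum_{u\in U\setminus A_0}H(u)w(u)\le\frac{2w(U)}{r+1}\,\OPT,\qquad
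\sum_{u\in U\setminus A_0}H(u)\le\frac{2n}{k}\,\OPT .
\end{equation}

For each edge $e$ from $S$ to a node $u\in U\setminus A_0$, list the trials in which $e$ is live by drawing geometric gaps.
The expected length of this list is $\theta p_e\le\theta H(u)$.
Sort all entries by trial number, at cost $O(\log N)$ each.
Trials on no list have $I=\varnothing$ and are skipped.
In the other trials, the forward search scans only edges leaving $I$.
The expected time is therefore
\[
O\Big((m+n)\log N+\theta\log N\sum_{u\in U\setminus A_0}H(u)w(u)+(m+n)M\sum_{u\in U\setminus A_0}H(u)\Big).
\]
For $M=M^*$ we have $\theta\le2Mn$, and~\eqref{eq:groups} bounds this by $O(n(m+n)\varepsilon^{-3}\log^2N)$.
Markov's inequality proves (b).
\end{proof}

\end{document}
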